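# On the size of the non-Gaussian effects in the supremum of a class of partial sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *We study the supremum of the sums $\sum_{j=1}^n f(\xi_j)$ over a countable class of centred functions, bounded by 1, with variance at most $\sigma^2$. For $L_1$-dense classes Major found the level above which this supremum satisfies a Bennett type inequality. We determine how far the $L_1$-dense condition can be relaxed. For a class with finite shattering dimension at each scale, the inequality holds above a constant times the sum of the Gaussian supremum and an explicit integral of these dimensions. For every prescribed dimension profile, every $n$ and every $\sigma$ we construct a class in which this integral is attained up to a constant factor, while the Gaussian term is small. We deduce that Major's estimates hold for the increments of a bounded class, uniformly in the distribution, if and only if the class satisfies a local covering condition strictly weaker than his. For $\sigma^2\le n^{-\beta}$, $\beta\ge2$, his bounded threshold persists whenever the uniform $L_1$-entropy is integrable. Among entropy bounds with a mild regularity property this condition is also necessary.*

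## 1. Introduction.

Let $\xi_1,\xi_2,\dots$ be independent random variables with distribution $\mu$ on a measurable space $(X,\mathcal X)$. Let $\mathcal F$ be a countable class of measurable functions such that, for some $0<\sigma\le1$,
$$
\sup_x|f(x)|\le1,\qquad \int f\,d\mu=0,\qquad \int f^2\,d\mu\le\sigma^2\qquad\text{for all }f\in\mathcal F. \tag{1.1}
$$
Put $Z=Z_n(\mathcal F)=\sup_{f\in\mathcal F}|\sum_{j=1}^nf(\xi_j)|$. We ask from which level $u$ on the inequality
$$
P(Z\ge u)\le C_1\exp\left\{-C_2u\log\left(1+\frac u{n\sigma^2}\right)\right\} \tag{1.2}
$$
holds. Apart from the constants, this is Bennett's bound for a single sum.

Define
$$
b(\lambda,y)=\frac y{\log(e+y/\lambda)},\qquad
U(n,\sigma)=\sqrt{n\sigma^2\log\tfrac2\sigma}+1+b(n\sigma^2,\log en).
$$
Let $H\colon(0,1]\to[1,\infty)$ be non-increasing. We call a class *$H$-dense* if for every probability measure $\nu$ and every $0<\varepsilon\le1$ it can be covered by at most $e^{H(\varepsilon)}$ closed balls of radius $\varepsilon$ in $L_1(\nu)$. The $L_1$-dense classes of Major [10] correspond to $H(\varepsilon)=\log D+L\log\frac1\varepsilon$.

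For fixed $D$ and $L$, Theorem 1 of [10] and its extension say together that (1.2) holds for $u\ge C_3U(n,\sigma)$. An example in [10] shows that $U$ cannot be lowered. What remains to be improved is the condition on the class. We shall measure the size of a class in the following way.

**Definition of the profile of a class.** *Let $\mathcal D$ consist of the functions $|f-g|$ with $f,g\in\mathcal F\cup\{0\}$. The points $x_1,\dots,x_m$ are $t$-shattered if for each $I\subset\{1,\dots,m\}$ some $h\in\mathcal D$ satisfies $h(x_i)\ge t$ for $i\in I$ and $h(x_i)\le t/2$ for $i\notin I$. A non-increasing function $d\colon(0,1]\to[5,\infty)$ is a profile of $\mathcal F$ if, for all $0<t\le1$, every $t$-shattered set has at most $d(t)$ points.*

The lower bound 5 is only a convenience. We shall see that an $H$-dense class has the profile $32H(t/40)$.

Two quantities appear in our results. The first is $G(\mathcal F)=E\sup_{f\in\mathcal F}|W(f)|$, where $W$ is the centred Gaussian process with covariance $\int fg\,d\mu$. To define the second, put
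$$
d_n(t)=\min(d(t),n),\qquad y(t)=d_n(t)\log\frac{en}{d_n(t)},
$$
$$
\Pi=\Pi(d,n,\sigma)=\int_0^1\left[d_n(t)+b\left(\frac{n\sigma^2}{t^2},y(t)\right)\right]dt. \tag{1.3}
$$

**Theorem 1.** *There are universal constants $C_1,\dots,C_4>0$ with the following property. If $\mathcal F$ satisfies (1.1) and has profile $d$, then (1.2) holds for all $n\ge1$ and*
$$
u\ge C_3\left(\sqrt n\,G(\mathcal F)+\Pi(d,n,\sigma)\right).
$$
*Moreover, $EZ\le C_4(\sqrt n\,G(\mathcal F)+\Pi(d,n,\sigma))$.*

The next result shows that the term $\Pi$ cannot be reduced for any choice of the parameters, not even by allowing a large constant in front of the Gaussian term.

**Theorem 2.** *Let $d\colon(0,1]\to[5,\infty)$ be non-increasing, $n\ge1$, $0<\sigma\le1$ and $0<\eta\le\frac12$. There are a probability measure $\mu$ and a finite class $\mathcal F$ with profile $d$, satisfying (1.1), such that*
$$
EZ\ge\frac{c\,\Pi(d,n,\sigma)}{\log(1/\eta)},\qquad \sqrt n\,G(\mathcal F)\le\eta\,EZ,\qquad P\left(Z\ge\tfrac12EZ\right)\ge c.
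$$
*Here $c>0$ is a universal constant.*

Taking $\eta=1/(2K)$, we obtain for every $K\ge\max(C_4,2)$
$$
\frac{c'}{\log K}\,\Pi(d,n,\sigma)\le\sup\left(EZ_n(\mathcal F)-K\sqrt n\,G(\mathcal F)\right)\le C_4\,\Pi(d,n,\sigma),
$$
with a universal $c'>0$. The supremum is taken over all measures and all classes with profile $d$ that satisfy (1.1). In this sense $\Pi$ is the exact order of the largest possible non-Gaussian effect.

These results lead to the exact range of validity of the estimates of [10].

**Definition of locally dense classes.** *A class $\mathcal G$ is locally dense if there are numbers $D$ and $L$ with the following property. For all probability measures $\nu$, all $g_0\in\mathcal G$ and all $0<\varepsilon\le1$, the set $\{g\in\mathcal G\colon\|g-g_0\|_{L_2(\nu)}\le\varepsilon\}$ has an $\varepsilon/2$-dense subset in $L_2(\nu)$ with at most $D\varepsilon^{-L}$ elements.*

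**Theorem 3.** *Let $\mathcal G$ be a countable class of measurable functions with values in $[0,\frac12]$. For $g_0\in\mathcal G$ put*
$$
\mathcal G(\mu,g_0,\sigma)=\left\{g-g_0-\int(g-g_0)\,d\mu\colon\ g\in\mathcal G,\ \|g-g_0\|_{L_2(\mu)}\le\sigma\right\}.
$$
*The following statements are equivalent.*

*(i) There are $C_1,C_2,C_3>0$, depending only on $\mathcal G$, such that (1.2) holds for the class $\mathcal G(\mu,g_0,\sigma)$ for all $\mu$, $g_0$, $0<\sigma\le1$, $n\ge1$ and $u\ge C_3U(n,\sigma)$.*

*(ii) $\mathcal G$ is locally dense.*

Bounded $L_1$-dense classes are locally dense, and the converse is false (see Section 2).

Case (a) of Theorem 1 in [10] states that the threshold is bounded if $\sigma^2\le n^{-200}$. It is remarked there that 200 can be replaced by any $\beta>1$. This part of the theorem extends to much larger classes, and for them the value of $\beta$ matters. Call $H$ *$\beta$-admissible* if there are $C_1,C_2,C_3>0$, depending only on $H$ and $\beta$, such that (1.2) holds for all $n\ge1$, all $u\ge C_3$ and all $H$-dense classes satisfying (1.1) with $\sigma^2\le n^{-\beta}$.

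**Theorem 4.** *(a) Let $1<\beta<2$. Then $H$ is $\beta$-admissible if and only if $\varepsilon^{2-2/\beta}H(\varepsilon)$ is bounded.*

*(b) Let $\beta\ge2$. If $\int_0^1H(\varepsilon)\,d\varepsilon<\infty$, then $H$ is $\beta$-admissible. The converse holds if $\varepsilon^\alpha H(\varepsilon)$ is non-increasing for some $\alpha>0$.*

Section 2 discusses the conditions and contains the construction for Theorem 2. Section 3 contains the remaining proofs, and Section 4 some comments. We close the introduction by comparing the results with earlier work.

Talagrand's chaining bound [14] has the true Gaussian term $\sqrt n\,G(\mathcal F)$. Its second term is computed in the supremum norm, and it is infinite for every infinite class of indicator functions. The results of [10] and [11] can treat such classes, but they replace $G(\mathcal F)$ by its worst possible value. It is pointed out in [10] that neither approach replaces the other. Theorem 1 keeps the Gaussian term of the first and has a second term of the combinatorial kind. Its qualitative precursors are the central limit theorems for classes of sets of Giné and Zinn [7] and Talagrand [13].

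Beyond polynomial covering numbers, the closest results known to us are the local maximal inequalities of Giné and Koltchinskii [6] and of van der Vaart and Wellner [15]. If the uniform $L_2$-entropy is of order $\varepsilon^{-p}$, $0<p<2$, then Theorem 2.1 of [15] gives
$$
EZ\le C\left(\sqrt n\,\sigma^{1-p/2}+\sigma^{-p}\right).
$$
For no value of $\sigma$ is this of smaller order than $n^{p/(p+2)}$. For sufficiently small $\sigma$, Theorem 1 gives instead the order $1$, $\log n$ or $n^{1-1/p}$, according as $p<1$, $p=1$ or $p>1$. This is an improvement by a power of $n$.

Baraud [1] gave small variance bounds for VC-major classes. Blanchard and Voráček [3] obtained sharp bounds, including the Poissonian range, for classes of independent indicators.

## 2. The conditions of the results and the construction of the examples.

The letters $c$ and $C$ denote positive constants whose value may change from line to line. They are universal unless stated otherwise.

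The function $b$ is increasing in both variables, homogeneous of degree one, and at most $y$. The ratio $b(\lambda,y)/y$ decreases in $y$. Hence $b$ is subadditive in $y$, and $b(\lambda,ay)\le ab(\lambda,y)$ for $a\ge1$. We also need the inequalities
$$
b(a\lambda,y)\le(1+\log a)\,b(\lambda,y)\qquad\text{for }a\ge1, \tag{2.1}
$$
$$
b(\lambda,y)\le2b(w\lambda,y)+\lambda/w\qquad\text{for }0<w\le1, \tag{2.2}
$$
$$
b(\lambda,y)\ge\tfrac12\min\left(y,\sqrt{\lambda y}\right). \tag{2.3}
$$
The first follows from $\log(e+x)\le\log(e+x/a)+\log a$. The second is clear if $y\le\lambda/w$, and otherwise it follows from $e+y/(w\lambda)\le(e+y/\lambda)^2$. The third follows from $\log(e+x)\le2\max(1,\sqrt x)$.

If $K\ge1$ and $b(\lambda,y)\le K\lambda$, then (2.3) gives $y\le4K^2\lambda$. Therefore
$$
b(\lambda,y)\le K\lambda\quad\text{implies}\quad y\le\log(e+4K^2)\,b(\lambda,y). \tag{2.4}
$$

The function $\chi(m)=m\log(en/m)$ is increasing and subadditive on $[0,n]$. In particular $1\le y(t)\le n$, and the integrand in (1.3) is non-increasing.

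We use Talagrand's concentration inequality in the following form, which follows from [4]. For a countable class of centred functions bounded by $a$, with variances at most $\sigma^2$,
$$
P(Z\ge2EZ+v)\le\exp\left\{-\frac{cv^2}{n\sigma^2+av}\right\}\qquad\text{for all }v>0. \tag{2.5}
$$

**Relations between the conditions.** Let $\mathcal F$ be $H$-dense, and let $\nu$ be the uniform distribution on $m$ points that are $t$-shattered. By the Varshamov–Gilbert bound there are at least $e^{m/8}$ subsets of these points whose pairwise symmetric differences have at least $m/4$ elements. The corresponding members of $\mathcal D$ are at $L_1(\nu)$-distance at least $t/8$ from each other. On the other hand, $\mathcal D$ is covered by $(e^{H(t/40)}+1)^2\le e^{4H(t/40)}$ balls of radius $t/20$. Hence $32H(t/40)$ is a profile of $\mathcal F$.

A bounded $L_1$-dense class is locally dense, because $\|g\|_2^2\le\|g\|_\infty\|g\|_1$. For a counterexample to the converse, take the finitely supported rational sequences with $0\le g(k)\le2^{-k}$, $k\ge1$. This class lies within $\varepsilon/8$, in the supremum norm, of a linear space of dimension $O(\log\frac2\varepsilon)$. So it is locally dense by the usual comparison of volumes. But for $\nu$ uniform on $\{1,\dots,m\}$ it contains $2^{m^2}$ functions at mutual $L_1(\nu)$-distance at least $4^{-m}/m$. So it is not $L_1$-dense.

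**The examples.** The example of [10] consists of the indicators of short intervals. We superpose unions of short intervals at all dyadic heights. The main point is to divide the available variance among the heights without losing more than a constant factor.

Let $\mu$ be the uniform distribution on $[0,1)\times\{-1,1\}$, and write $\xi_j=(x_j,\omega_j)$. Divide $[0,1)$ into $m$ equal intervals, called blocks, and each block into $M$ equal intervals, called cells. Let $\mathcal A(m,M)$ consist of the unions of cells that contain at most one cell from each block.

**Lemma 2.1.** *Let $1\le m\le n$ and $Y_n=\max_{A\in\mathcal A(m,M)}\sum_{j=1}^n\omega_j1_A(x_j)$. Then*
$$
EY_n\ge c\,b\left(n/M,\ m\log eM\right).
$$
*If $M=1$, then also $EY_n\ge c\sqrt{nm}$.*

*Proof.* The sequence $EY_n$ is subadditive, and it is non-decreasing by Jensen's inequality. So if $N$ is an independent Poisson variable with mean $n$, then $EY_N\le E(N/n+1)\,EY_n=2EY_n$.

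Let $V_\theta$ denote the difference of two independent Poisson variables with mean $\theta/2$. For the sample of size $N$, the sums of the signs in the different cells are independent copies of $V_\lambda$, where $\lambda=n/(mM)\ge1/M$. We have $EV_\theta^2=\theta$ and $EV_\theta^4=\theta+3\theta^2$. Since $V_\theta$ is symmetric and integer valued, the Paley–Zygmund inequality yields
$$
P\left(V_\theta\ge\max(1,\sqrt\theta/2)\right)\ge\tfrac1{16}\min(1,\theta).
$$
This proves the statement about $M=1$.

Put $\ell=\log eM$ and $r=\max(1,\lfloor b(\lambda,\ell)/4\rfloor)$. Writing $V_\lambda$ as a sum of $r$ independent copies of $V_{\lambda/r}$, we get
$$
P(V_\lambda\ge r)\ge\left(\tfrac1{16}\min(1,\lambda/r)\right)^r\ge\frac1{16M}.
$$
For $r=1$ the last step follows from $\lambda\ge1/M$. For $r\ge2$ we have $r\le b(\lambda,\ell)/4\le\ell$, and the step follows from
$$
r\log\left(16\max(1,r/\lambda)\right)\le4r\log(e+\ell/\lambda)\le\ell.
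$$
Thus each block contains, with probability at least $1-e^{-1/16}$, a cell whose sum is at least $r\ge b(\lambda,\ell)/8$. The other blocks contribute at least zero. Summing over the blocks and using the homogeneity of $b$ completes the proof. ∎

*Proof of Theorem 2.* For $k\ge0$ put
$$
t_k=2^{-k},\qquad \delta_k=\min(n,\lfloor d(t_k)/5\rfloor),\qquad m_k=\delta_k-\delta_{k-1},
$$
where $\delta_{-1}=0$. Then $m_0\ge1$, and only finitely many $m_k$ are positive. Terms with $m_k=0$ are omitted from the sums that involve $m_k$.

With integers $M_k$ to be chosen below, let $\mathcal F$ consist of the functions
$$
f(x,\omega)=\frac\omega8\sum_kt_k1_{A_k}(x),\qquad A_k\in\mathcal A(m_k,M_k). \tag{2.6}
$$
This class contains $0$. The sum in (2.6) is at most twice its largest term. Hence (1.1) holds provided that
$$
\sum_kt_k^2/M_k\le\sigma^2. \tag{2.7}
$$

*The profile.* Let $t_{k+1}<t\le t_k$. Every $h\in\mathcal D$ has the form $|\varphi(x)+\psi(x)|$, where $\varphi$ is a step function with at most $4\delta_k$ jumps and $|\psi|\le t_k/8<t/4$. The points of a $t$-shattered set therefore have different first coordinates. Order them by this coordinate, and let $I$ contain every second point. The corresponding $\varphi$ must have a jump between any two neighbouring points. So the set has at most $4\delta_k+1\le d(t_k)\le d(t)$ points.

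*A discrete form of $\Pi$.* Put $\lambda_k=n\sigma^2/t_k^2$ and $\chi_k=\chi(m_k)$, and define
$$
Q_1=\sum_kt_km_k,\qquad Q_2=\sum_kt_k\,b(\lambda_k,\chi_k).
$$
Since $\delta_k\le d_n(t_k)\le10\delta_k$, we have $y(t_k)\le10\sum_{l\le k}\chi_l$. By subadditivity and (2.1), the integrand of (1.3) on $(t_k,t_{k-1}]$ is at most
$$
10\sum_{l\le k}\left[m_l+(1+2(k-l))\,b(\lambda_l,\chi_l)\right].
$$
Multiplying by $t_k$ and summing over all $k\ge1$ gives
$$
\Pi\le C(Q_1+Q_2). \tag{2.8}
$$

*The division of the variance.* Put
$$
\tau=\frac{56n\sigma^2}{Q_2},\qquad w_k=\frac18\min\left(\frac{t_k}\tau,\frac\tau{t_k}\right)^{1/2}.
$$
Since $\sum_{i\ge0}2^{-i/2}<\frac72$, we have $\sum w_k\le1$. We claim that
$$
Q_2\le C\sum_kt_k\,b(w_k\lambda_k,\chi_k). \tag{2.9}
$$
To the terms with $t_k>\tau$ we apply (2.2). The total error is
$$
\sum_{t_k>\tau}\frac{t_k\lambda_k}{w_k}=\frac{8n\sigma^2}{\sqrt\tau}\sum_{t_k>\tau}t_k^{-1/2}\le\frac{28n\sigma^2}\tau=\frac{Q_2}2.
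$$
If $t_k\le\tau$, then $b(\lambda_k,\chi_k)\le Q_2/t_k=56\lambda_kt_k/\tau\le56\lambda_k$. By (2.4) this gives $\chi_k\le C\lambda_kt_k/\tau\le Cw_k\lambda_k$. Hence $b(w_k\lambda_k,\chi_k)\ge c\chi_k\ge c\,b(\lambda_k,\chi_k)$. This proves (2.9).

*The choice of $M_k$.* For a number $0<\zeta\le\frac12$ put
$$
M_k=\left\lceil\frac n{\zeta\min(w_k\lambda_k,\chi_k)}\right\rceil,\qquad L_k=m_k\log eM_k,\qquad b_k=b(n/M_k,L_k).
$$
Since $\chi_k\le n$,
$$
\tfrac\zeta2\min(w_k\lambda_k,\chi_k)\le n/M_k\le\zeta\min(w_k\lambda_k,\chi_k). \tag{2.10}
$$
In particular (2.7) holds. With $x=en/m_k$ we have $eM_k\ge x/\log x\ge\sqrt x$, so that $L_k\ge\chi_k/2$.

We have two lower bounds for $b_k$. From $L_kM_k/n\le M_k^2$ we get $b_k\ge m_k/2$. From (2.10), (2.1) and $b(\chi_k,\chi_k)\ge\chi_k/2$ we get
$$
b_k\ge\frac{b(w_k\lambda_k,\chi_k)}{4(1+\log(2/\zeta))}.
$$
The sets $A_k$ in (2.6) can be optimized separately. So Lemma 2.1, (2.8) and (2.9) give
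$$
EZ\ge c\sum_kt_kb_k\ge\frac{c\,\Pi}{\log(1/\zeta)}. \tag{2.11}
$$

*The Gaussian term.* The family $\mathcal A(m_k,M_k)$ has at most $e^{L_k}$ members, each of measure at most $1/M_k$. The standard bound for the maximum of finitely many Gaussian variables yields
$$
\sqrt n\,G(\mathcal F)\le C\sum_kt_k\sqrt{nL_k/M_k}.
$$
By (2.10), the number $v_k=L_kM_k/n$ is at least $1/(2\zeta)$. Hence
$$
\sqrt{nL_k/M_k}=b_k\,\frac{\log(e+v_k)}{\sqrt{v_k}}\le C\zeta^{1/4}b_k.
$$
Together with (2.11) this gives $\sqrt n\,G(\mathcal F)\le C\zeta^{1/4}EZ$. The choice $\zeta=c\eta^4$ proves the first two assertions.

Finally, let $\sigma_0^2$ be the largest variance in $\mathcal F$. Then $\sqrt n\,\sigma_0\le C\sqrt n\,G(\mathcal F)\le C\,EZ$. Also $EZ\ge cb_0\ge c/2$. Thus (2.5) implies
$$
EZ^2\le C\left((EZ)^2+n\sigma_0^2+1\right)\le C(EZ)^2.
$$
The last assertion follows from the Paley–Zygmund inequality. ∎

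## 3. Proof of Theorem 1 and of its consequences.

First we bound the number of sample points at which a function that is rarely large can be large. For $0<t\le1$ and $\lambda>0$ put
$$
N(t,\lambda)=\max\left\{\#\{j\le n\colon h(\xi_j)\ge t\}\colon\ h\in\mathcal D,\ n\mu(h>t/2)\le\lambda\right\}.
$$
Let $K_0=e^{24}$.

**Lemma 3.1.** *If $\mathcal F$ has profile $d$ and $z\ge\max\left(K_0\lambda,\ 4d_n(t),\ 8b(\lambda,y(t))\right)$, then*
$$
P(N(t,\lambda)\ge z)\le2(\lambda/z)^{z/4}.
$$

*Proof.* We may assume that $z=k$ is an integer and that $k\le n$. Then $q=\lambda/n<1$, and $d=d(t)=d_n(t)\le k/4$. In this proof $h$ ranges over the members of $\mathcal D$ with $\mu(h>t/2)\le q$. Let $p$ be the probability that some $h$ satisfies $h(\xi_j)\ge t$ for all $j\le k$.

Take $m=\lceil k/q\rceil$ sample points. Call a $k$-element set $I\subset\{1,\dots,m\}$ *good* if there is an $h$ such that $h(\xi_j)\ge t$ for all $j\in I$ and the set
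$$
S_I=\{j\le m\colon h(\xi_j)>t/2\}
$$
has at most $3k$ elements.

Given the points with indices in $I$, choose the first $h$ in a fixed enumeration that is at least $t$ at all of them, if there is one. The expected number of the other points at which $h>t/2$ is at most $(m-k)q\le k$. By Markov's inequality, $I$ is good with probability at least $p/2$. So the expected number of good sets is at least $\binom mk p/2\ge q^{-k}p/2$.

Now fix the sample, and fix one $h$ for each good set. Let $R$ be a uniformly distributed random subset of $\{1,\dots,m\}$. A good set satisfies $R\cap S_I=I$ with probability at least $8^{-k}$. For such a set, $h\ge t$ on $I$ and $h\le t/2$ on $R\setminus I$. So these sets form a family of subsets of $R$ with Vapnik–Červonenkis dimension at most $d$. By the Sauer–Shelah lemma their number is at most
$$
\sum_{i\le d}\binom mi\le q^{-d}(1+q)^m\le q^{-d}e^{2k}.
$$
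Hence there are never more than $(8e^2)^kq^{-d}$ good sets, and $p\le2(8e^2q)^kq^{-d}$. It follows that
$$
P(N(t,\lambda)\ge k)\le\binom nkp\le2(8e^3)^k\left(\frac\lambda k\right)^{k-d}\left(\frac nk\right)^d\le2e^{y(t)}\left(\frac\lambda k\right)^{k/2}.
$$
In the last step we used $d\le k/4$ and $8e^3\le(k/\lambda)^{1/4}$.

It remains to check that $k\log(k/\lambda)\ge4y$, where $y=y(t)$. This is clear if $y\le\lambda$. Otherwise (2.3) gives $(k/\lambda)^2\ge16y/\lambda\ge e+y/\lambda$, and so $k\log(k/\lambda)\ge4b(\lambda,y)\log(e+y/\lambda)=4y$. ∎

As a consequence, there are random variables $Y_t\ge0$ with $EY_t\le Cy(t)$ such that
$$
\#\{j\le n\colon h(\xi_j)\ge t\}\le2K_0n\mu(h>t/2)+Y_t\qquad\text{for all }h\in\mathcal D. \tag{3.1}
$$
Indeed, with $y=y(t)$ put
$$
Y_t=K_0y+\sum_{i\ge0}\left(N(t,2^iy)-K_02^iy\right)_+.
$$
By Lemma 3.1 the $i$-th term of the sum has expectation at most $e^{-2^i}$. Relation (3.1) follows by taking the least $i$ with $2^iy\ge n\mu(h>t/2)$.

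Next we need a chaining estimate that tolerates an additive error of the type appearing in (3.1). For a finite pseudometric space $(T,\rho)$ put
$$
\gamma_2(T,\rho)=\inf\max_{f\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}B_k(f).
$$
The infimum is over refining sequences of partitions $\mathcal B_k$ of $T$ with $\mathcal B_0=\{T\}$ and $|\mathcal B_k|\le2^{2^k}$, and $B_k(f)$ is the member of $\mathcal B_k$ that contains $f$. We may assume that the partitions eventually consist of single points.

Talagrand's majorizing measure theorem [14] states that $\gamma_2(T,\rho)\le C\,E\max_{f\in T}W(f)$ for every centred Gaussian process with $\rho(f,g)^2=E(W(f)-W(g))^2$. Below, $\omega_1,\dots,\omega_n$ are independent random signs, independent of the sample.

**Lemma 3.2.** *Let $a\colon T\to\mathbb R^n$ vanish at some point $f_0$. Let $\Lambda\ge0$ be non-increasing and integrable on $(0,\infty)$. Assume that*
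$$
\sum_j\min(|a_j(f)-a_j(g)|,\theta)^2\le\rho(f,g)^2+\theta^2\Lambda(\theta)
$$
*for all $f,g\in T$ and $\theta>0$. Then*
$$
E\max_{f\in T}\Big|\sum_j\omega_ja_j(f)\Big|\le C\left(\gamma_2(T,\rho)+\int_0^\infty\Lambda(\theta)\,d\theta\right).
$$

*Proof.* Put $\eta_k=\inf\{\theta>0\colon\Lambda(\theta)\le2^{k-2}\}$. Then
$$
\sum_k2^k\eta_k=\int_0^\infty\sum_k2^k1\{2^k<4\Lambda(\theta)\}\,d\theta\le8\int_0^\infty\Lambda(\theta)\,d\theta.
$$
Fix a sequence of partitions and a number $\varepsilon>0$, and define
$$
\theta_k=\theta_k(f)=\eta_k+2^{1-k/2}\operatorname{diam}B_k(f)+\varepsilon4^{-k}.
$$
It is enough to bound the expectation by $C\max_f\sum_k2^k\theta_k(f)$. The assumption gives
$$
\sum_j\min(|a_j(g)-a_j(g')|,\theta_k)^2\le2^{k-1}\theta_k^2\qquad\text{for }g,g'\in B_k(f). \tag{3.2}
$$

Choose a point in each member of each partition, with $f_0$ chosen in $T$. Let $\pi_kf$ be the point chosen in $B_k(f)$, and put $\Delta_k=a(\pi_{k+1}f)-a(\pi_kf)$. Let $\kappa_j$ be the least $k$ with $|\Delta_{k,j}|>\theta_k$, or $\infty$ if there is none. Write
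$$
a(f)=\sum_kv_k+r,\qquad v_{k,j}=\Delta_{k,j}1\{k<\kappa_j\}.
$$

By (3.2) the Euclidean norm of $v_k$ is at most $2^{k/2}\theta_k$. The pair $(v_k,\theta_k)$ is determined by $B_{k+1}(f)$. By Hoeffding's inequality, the probability that $|\sum_j\omega_jv_{k,j}|>s2^k\theta_k$ for some $f$ and $k$ is at most
$$
\sum_k2\cdot2^{2^{k+1}}e^{-s^22^{k-1}}\le Ce^{-s^2/4}\qquad\text{for }s\ge4.
$$
This gives the required bound for the contribution of the vectors $v_k$.

To bound $r$, put $\Theta_k=\sum_{l\ge k}\theta_l$. By (3.2), fewer than $2^{k-1}$ indices satisfy $\kappa_j<k$. Also by (3.2), at most $2^{k-1}$ indices satisfy $|a_j(f)-a_j(\pi_kf)|>\theta_k$. For every other index
$$
|r_j|=\Big|a_j(f)-a_j(\pi_kf)-\sum_{k\le l<\kappa_j}\Delta_{l,j}\Big|\le2\Theta_k.
$$
So the $i$-th largest of the numbers $|r_j|$ is at most $2\Theta_k$ whenever $i\ge2^k$. Hence
$$
\sum_j|r_j|\le\sum_k2^{k+1}\Theta_k\le4\sum_k2^k\theta_k.\qquad∎
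$$

*Proof of Theorem 1.* Put $K=400K_0$. Let $u\ge C_3(\sqrt n\,G(\mathcal F)+\Pi)$ with a sufficiently large $C_3\ge K$. We truncate at a height that depends on $u$:
$$
\tau=Kn\sigma^2/u,\qquad \bar f=\max(-\tau,\min(f,\tau)),
$$
$$
\bar Z=\sup_{f\in\mathcal F}\Big|\sum_j\Big(\bar f(\xi_j)-\int\bar f\,d\mu\Big)\Big|.
$$

*The truncated functions.* Put $\tau'=\min(\tau,1)$. In the following sums $t$ runs over the numbers $2^{-i}\tau'$, $i\ge0$. Let $f,g\in\mathcal F\cup\{0\}$ and $h=|f-g|$. Since $|\bar f-\bar g|\le\min(h,2\tau')$,
$$
\min(|\bar f-\bar g|,\theta)^2\le4\sum_t\min(t,\theta)^2\,1\{h\ge t\}.
$$
Sum this over the sample, and apply (3.1) together with $\sum_tt^21\{h>t/2\}\le6h^2$. We find that the assumption of Lemma 3.2 holds with $a_j(f)=\bar f(\xi_j)$ and
$$
\rho(f,g)^2=48K_0n\int(f-g)^2\,d\mu,\qquad \Lambda(\theta)=4\sum_tY_t\min(1,t/\theta)^2.
$$
Here $\int_0^\infty\Lambda=8\sum_ttY_t$, whose expectation is at most $C\int_0^{\tau'}y(t)\,dt$.

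Apply Lemma 3.2, conditionally on the sample, to the finite subsets of $\mathcal F\cup\{0\}$ that contain $0$. With the symmetrization inequality and the majorizing measure theorem we obtain
$$
E\bar Z\le C\sqrt n\,G(\mathcal F)+C\int_0^{\tau'}y(t)\,dt.
$$
The integrand of (1.3) is non-increasing. So for every $0<t\le\tau'$
$$
b\left(\frac{n\sigma^2}{t^2},y(t)\right)\le\frac\Pi t\le\frac u{Kt}\le\frac{n\sigma^2}{t^2}.
$$
By (2.4), $y(t)$ is at most twice the left-hand side. Hence $\int_0^{\tau'}y(t)\,dt\le2\Pi$, and $E\bar Z\le u/8$ if $C_3$ is large. Now (2.5) with $a=2\tau$ gives
$$
P(\bar Z\ge u/2)\le\exp\left\{-\frac{cu^2}{n\sigma^2}\right\}\le\exp\left\{-cu\log\left(1+\frac u{n\sigma^2}\right)\right\}. \tag{3.3}
$$
If $\tau\ge1$, then $Z=\bar Z$, and (1.2) is proved.

*The large values.* Let $\tau<1$. Put $s_i=2^i\tau$ for $0\le i\le J$, where $s_J\le1<2s_J$, and let $\lambda_i=4n\sigma^2/s_i^2$. For $f\in\mathcal F$ we have $n\mu(|f|>s_i/2)\le\lambda_i$. Moreover,
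$$
|f-\bar f|\le\sum_is_i1\{|f|\ge s_i\},\qquad n\int|f-\bar f|\,d\mu\le\frac{n\sigma^2}\tau=\frac uK.
$$
Therefore
$$
Z\le\bar Z+\frac uK+\sum_{i=0}^Js_iN(s_i,\lambda_i). \tag{3.4}
$$

Define
$$
z_i=\frac u{100s_i}\left(\sqrt{s_i}+2^{-i/2}\right),\qquad z_i'=z_i+4d_n(s_i)+8b(\lambda_i,y(s_i)).
$$
By (2.1) and the monotonicity of the integrand in (1.3),
$$
\sum_is_iz_i'\le0.07u+48\Pi\le u/4. \tag{3.5}
$$
We also have $z_i/\lambda_i\ge K_02^{i/2}$ and $z_i\ge u2^{(J-i)/2}/100$. So Lemma 3.1 yields
$$
P(N(s_i,\lambda_i)\ge z_i')\le2\exp\{-cu\,2^{(J-i)/2}(1+i)\}\le2\exp\{-cu(1+J)(1+J-i)\}.
$$
In the last step we used $2^{(J-i)/2}\ge c(1+J-i)^2$ and $(1+J-i)(1+i)\ge1+J$.

The probability that one of these events occurs is thus at most $4e^{-cu(1+J)}$. Finally,
$$
\log\left(1+\frac u{n\sigma^2}\right)=\log\left(1+\frac K\tau\right)\le C(1+J).
$$
Together with (3.3), (3.4) and (3.5) this proves (1.2).

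*The expectation.* If (1.2) holds for all $u\ge u_0$, then integration gives
$$
EZ\le u_0+C(\sqrt n\,\sigma+1), \tag{3.6}
$$
with $C$ depending only on $C_1$ and $C_2$. Apply this with $\sigma$ replaced by $\sigma_0=\sup_f\|f\|_{L_2(\mu)}$; the case $\sigma_0=0$ is trivial. We have $\sigma_0\le CG(\mathcal F)$ and $1\le\Pi(d,n,\sigma_0)\le\Pi(d,n,\sigma)$. This gives the last statement of the theorem. ∎

For Theorems 3 and 4 we need two estimates of $\Pi$.

**Lemma 3.3.** *For every profile $d$,*
$$
\int_0^1d_n(t)\,dt\le\Pi\le4\int_0^1d_n(t)\,dt+Cn\sigma. \tag{3.7}
$$
*If $d(t)\le Kt^{-p}$ with some $p<1$, then*
$$
\Pi\le C(K,p)\left(1+b(n\sigma^2,\log en)\right). \tag{3.8}
$$

*Proof.* Put $x=n/d_n(t)$ and $\lambda=n\sigma^2/t^2$. If $x\le(t/\sigma)^{4/3}$, then $y(t)/\lambda\ge\sqrt x$, and so
$$
b(\lambda,y(t))\le d_n(t)\frac{\log ex}{\log(e+\sqrt x)}\le3d_n(t).
$$
Otherwise we use $b(\lambda,y(t))\le y(t)=nx^{-1}\log ex$. This is at most $n$ for $t<\sigma$, and at most $n(\sigma/t)^{4/3}\log(e(t/\sigma)^{4/3})$ for $t\ge\sigma$. The integral of these bounds is at most $Cn\sigma$, which proves (3.7).

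Under the second assumption $y(t)\le Kt^{-p}\log en$. By (2.1),
$$
b(\lambda,y(t))\le Kt^{-p}\left(1+2\log\tfrac1t\right)b(n\sigma^2,\log en).
$$
Integration gives (3.8). ∎

*Proof of Theorem 3.* In this proof the constants may depend on $\mathcal G$. Put $\mathcal F=\mathcal G(\mu,g_0,\sigma)$. This class satisfies (1.1).

Assume (ii). By iteration, for any $\nu$, an $L_2(\nu)$-ball of radius $\sigma$ in $\mathcal G$ is covered by $\exp\{Ck(k+\log\frac2\sigma)\}$ balls of radius $2^{-k}\sigma$. Centring does not increase $L_2(\mu)$-distances. So Dudley's entropy bound gives
$$
G(\mathcal F)\le C\sigma\sqrt{\log\tfrac2\sigma}. \tag{3.9}
$$
Now apply the same covering estimate with radius 1, and cover also the centring constants, which lie in $[-\frac12,\frac12]$. This shows that $\mathcal F$ is $H$-dense with $H(\varepsilon)=C\log^2\frac2\varepsilon$. Hence it has the profile $Ct^{-1/2}$. Statement (i) follows from Theorem 1, (3.8) and (3.9).

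Assume (i). By (3.6), $EZ_n(\mathcal F)\le CU(n,\sigma)$. Divide by $\sqrt n$ and let $n\to\infty$. The central limit theorem for the finite subclasses of $\mathcal F$ and Fatou's lemma give (3.9).

Let $g_1,\dots,g_N\in\mathcal G$ lie within distance $\sigma$ of $g_0$, at mutual distances greater than $\sigma/2$. The means of the functions $g_i-g_0$ lie in $[-\sigma,\sigma]$, so at least $N/8$ of them lie in one interval of length $\sigma/4$. The corresponding members of $\mathcal F$ are at mutual distances greater than $\sigma/4$. Sudakov's minoration and (3.9) yield $\log(N/8)\le C\log\frac2\sigma$. A maximal system of this kind is $\sigma/2$-dense in the ball. Since $\mu$, $g_0$ and $\sigma$ are arbitrary, (ii) holds. ∎

In the last proof we use a theorem of Rudelson and Vershynin. Let $v(t)$ be the usual fat-shattering dimension of $\mathcal F$. This is the largest number of points $x_i$ for which there are levels $r_i$ such that every set $I$ of indices is realized by some $f\in\mathcal F$, in the sense that $f(x_i)\ge r_i+t$ on $I$ and $f(x_i)\le r_i$ off $I$. By [12] (Theorem 1.3 and Section 5), if $v(t)\le Kt^{-p}$ for all $t>0$, with some $p>0$, then the logarithm of the covering number at radius $\varepsilon$ is at most $C(K,p)\varepsilon^{-p}$ in every space $L_2(\nu)$.

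For an $H$-dense class bounded by 1, the Varshamov–Gilbert argument of Section 2 gives $v(t)\le8H(t/10)$ for $t\le2$, and $v(t)=0$ for $t>2$. So under (1.1), Dudley's bound shows that
$$
H(\varepsilon)\le K\varepsilon^{-p}\ \text{ with }\ 0<p<2\quad\text{implies}\quad G(\mathcal F)\le C(K,p)\,\sigma^{1-p/2}. \tag{3.10}
$$

*Proof of Theorem 4.* Here the constants may depend on $H$ and $\beta$.

*Sufficiency.* By Theorem 1 it is enough to show that $\sqrt n\,G(\mathcal F)$ and $\Pi$ are bounded.

In case (a) put $p=2-2/\beta<1$. Then (3.10) gives $G(\mathcal F)\le C\sigma^{1/\beta}\le Cn^{-1/2}$. By (3.8), $\Pi\le C(1+b(n^{1-\beta},\log en))\le C$.

In case (b) we have $\varepsilon H(\varepsilon)\le\int_0^1H$ and $\sigma\le1/n$. So (3.10) with $p=1$ gives $G(\mathcal F)\le Cn^{-1/2}$. By (3.7), applied to the profile $32H(t/40)$, we get $\Pi\le C$.

*Necessity.* If $H$ is $\beta$-admissible, then by (3.6) $EZ$ is bounded over all $n$ and all the classes in question. Put $\sigma=n^{-\beta/2}$.

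In case (a) take $m=\min(n,\lfloor H(\sigma)\rfloor)$ and the functions $\sigma\omega1_A(x)$, $A\in\mathcal A(m,1)$. This class has $2^m$ elements and lies in one ball of radius $\sigma$, so it is $H$-dense. Since $n\sigma^2=\sigma^p$, Lemma 2.1 gives
$$
EZ\ge c\min\left(n\sigma,\sqrt{\sigma^pH(\sigma)}\right).
$$
As $n\sigma\to\infty$, the function $\varepsilon^pH(\varepsilon)$ is bounded along the sequence $\varepsilon=n^{-\beta/2}$. By the monotonicity of $H$ it is bounded on $(0,1]$.

In case (b) take the class (2.6) constructed for $d=5H$ and $\eta=\frac12$. Then $m_k\le H(t_k)$. The family $\mathcal A(m_k,M_k)$ has Vapnik–Červonenkis dimension at most $2m_k$. By Haussler's bound [8], it can be covered in any $L_1(\nu)$ by $(e/\delta)^{Cm_k}$ balls of radius $\delta\le1$.

Use this with $\delta=(\varepsilon/t_k)^2$ for the heights $t_k\ge\varepsilon$, and omit the other heights. The total error is at most $\varepsilon/2$. By the regularity of $H$, the logarithm of the number of balls is at most
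$$
C\sum_{t_k\ge\varepsilon}H(\varepsilon)\left(\frac\varepsilon{t_k}\right)^\alpha\log\frac{et_k}\varepsilon\le C(\alpha)H(\varepsilon).
$$
Choose $0<\theta\le1$ with $C(\alpha)\theta^\alpha\le1$. Then the class $\theta\mathcal F$ is $H$-dense. Indeed, $C(\alpha)H(\varepsilon/\theta)\le H(\varepsilon)$ for $\varepsilon\le\theta$, and one ball suffices for $\varepsilon>\theta$. By Theorem 2,
$$
EZ_n(\theta\mathcal F)\ge c\theta\int_0^1\min(n,H(t))\,dt.
$$
The left-hand side is bounded in $n$, so $H$ is integrable. ∎

## 4. Comments on the proofs and on the limits of the results.

Several ingredients of the proofs have earlier sources.

- The splitting of the large values into dyadic heights, and the reduction to the probability that $k$ given sample points all lie in one small set, come from [11].
- The comparison with a much larger sample in Lemma 3.1 is familiar from the theory of $\varepsilon$-nets, see [9]. The random restriction in the same proof is the method of Clarkson and Shor [5].
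- The stopping of the chain separately in each coordinate in Lemma 3.2 is Talagrand's idea; see [14] and the decomposition theorem in [2].
- The use of a Poisson sample for the lower bound follows [10].

The random restriction is what allows us to leave the $L_1$-dense setting. The Sauer–Shelah lemma cannot be applied directly, because a function may take values between $t/2$ and $t$. But a function that is rarely large does so at only a few points. Avoiding these points costs the factor $8^k$, which is harmless in a Poissonian tail bound.

Our results have some limitations. We did not look for good values of the universal constants. Theorem 1 contains the results of [10] for fixed $D$ and $L$, but it does not reproduce the term $\log D/\log n$ that case (a) of [10] gives for a very large parameter $D$. Theorem 2 shows that $\Pi$ is optimal among the classes with a given profile, and an individual class may behave better.

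Finally, Theorem 3 characterizes individual classes, whereas Theorem 4 characterizes entropy bounds. This leaves the following question.

**Problem.** *Let $\beta\ge2$. Characterize the classes $\mathcal G$ for which $EZ_n(\mathcal G(\mu,g_0,n^{-\beta/2}))$ is bounded uniformly in $n$, $\mu$ and $g_0$.*

## References.

[1] Y. Baraud: Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. arXiv:1411.5571

[2] W. Bednorz, R. Latała: On the boundedness of Bernoulli processes. *Ann. of Math.* **180**, 1167–1203 (2014)

[3] M. Blanchard, V. Voráček: Tight bounds for local Glivenko–Cantelli. arXiv:2308.01896

[4] O. Bousquet: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500 (2002)

[5] K. L. Clarkson, P. W. Shor: Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421 (1989)

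[6] E. Giné, V. Koltchinskii: Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34**, 1143–1216 (2006)

[7] E. Giné, J. Zinn: Some limit theorems for empirical processes. *Ann. Probab.* **12**, 929–989 (1984)

[8] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232 (1995)

[9] J. Komlós, J. Pach, G. Woeginger: Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom.* **7**, 163–173 (1992)

[10] P. Major: On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv:1407.1234

[11] P. Major: Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv:1407.1224

[12] M. Rudelson, R. Vershynin: Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164**, 603–648 (2006)

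[13] M. Talagrand: Donsker classes of sets. *Probab. Theory Related Fields* **78**, 169–191 (1988)

[14] M. Talagrand: *The generic chaining.* Springer, Berlin (2005)

[15] A. van der Vaart, J. A. Wellner: A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5**, 192–203 (2011)
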